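# How Many Optimal Joint Actions Can Monotonic Value Factorization Recover? Sharp Bounds via Planting

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic value factorization lets cooperating agents act greedily on local utilities, but it limits the optimal joint actions that can be represented. For $n$ agents with local state space $S$, action space $A$ and uniformly random optimal actions, Li et al. (2024) bound the expected fraction of recovered states by $\frac{e+1}{|A|}\delta^{n-1}$, with an unspecified $\delta<1$. In this paper, we determine this fraction up to absolute constants for all $n,|S|,|A|\ge2$. We also find its exact leading term throughout their parameter range, however the parameters grow. For fixed $S$ and $A$, the optimal exponential base is $1/\min(|S|,|A|)$. If $|S|<|A|$, the number of recovered states converges to an explicit integer. The main lower bounds come from planting a policy and resampling it from the posterior.

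## 1 Introduction

Many cooperative multi-agent reinforcement learning (MARL) algorithms write the joint action-value function as a monotonic function of per-agent utilities. A greedy joint action can then be computed without communication. The price is that each agent's greedy action depends on its own state only.

Li et al. (2024) measure this price on random instances, as motivation for ConcaveQ. Their Theorem 1 states that if $|S|^{n-1}\ge 2|A|\log_2|A|$, then the set $S_{mono}$ of states whose optimal joint action is recovered satisfies

$$
\frac{\mathbb E|S_{mono}|}{|S|^n}\le\frac{e+1}{|A|}\,\delta^{n-1}\quad\text{for some }\delta\in(0,1).\tag{1}
$$

Their proof defines $\delta$ through conditional probabilities that it does not estimate, and no lower bound is given. The true size of $S_{mono}$ is therefore left open.

We replace (1) by matching upper and lower bounds that need no relation among the parameters. The upper bound is a standard first-moment estimate, and our main work is to decide when it is attained. It is always attained up to an absolute constant, even after subtracting the score of a blind guess. Under the hypothesis of (1), it is asymptotically exact whenever $|S|$ or $|A|$ grows, uniformly in $n$. We also identify two regimes in which it can fail to be exact, and compute the correct limit in both.

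## 2 Background

**Monotonic Factorization.** There are $n\ge2$ agents, each with $m=|S|\ge2$ local states and $k=|A|\ge2$ actions. A monotonic factorization is a function

$$
Q_{mono}(\mathbf s,\mathbf u)=f\big(\mathbf s,Q_1(s_1,u_1),\dots,Q_n(s_n,u_n)\big)
$$

with $f$ non-decreasing in each utility. Given the true joint action-value function $Q_{jt}$, let

$$
S_{mono}=\{\mathbf s\in S^n:\ \arg\max_{\mathbf u}Q_{mono}(\mathbf s,\mathbf u)=\arg\max_{\mathbf u}Q_{jt}(\mathbf s,\mathbf u)\}.
$$

**Random Optimal Actions.** We use the model underlying the balls-into-bins argument of Li et al. Each $Q_{jt}(\mathbf s,\cdot)$ has a unique maximizer $F(\mathbf s)$, and these maximizers are independent and uniform on $A^n$. We study

$$
M=\max_{Q_{mono}}|S_{mono}|,
$$

where the factorization may be chosen after seeing $Q_{jt}$.

**Notation.** Logarithms are natural. Put

$$
N=m^n,\qquad K=k^n,\qquad \mu=N/K,\qquad L=nm\log k,\qquad d=m^{n-1}/k.
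$$

Let $\phi(x)=x\log(x/\mu)-x+\mu$, and let $\tau>\mu$ be the solution of $\phi(\tau)=L$. We write $\Delta=\tau-\mu$ and $\beta=\log(\tau/\mu)$.

## 3 Related Work

**Value Factorization.** VDN (Sunehag et al. 2018) adds the utilities, QMIX (Rashid et al. 2018) mixes them monotonically, and QPLEX (Wang et al. 2021) enlarges the class while keeping local greedy actions jointly greedy. Li et al. (2024) propose concave mixing. More recently, Hu et al. (2025) analyze the learning dynamics of non-monotonic mixers. We know of no earlier sharpening of (1).

**Dense Random Substructures.** Computing $M$ is a constrained densest-subhypergraph problem: the vertices are triples (agent, local state, action), and each joint state contributes one edge. First-moment predictions have been confirmed for large-average Gaussian submatrices (Bhamidi, Dey, and Nobel 2017) and for Gaussian subtensors of large order (Hegade K. R. and Kızıldağ 2025). Our problem includes very sparse instances, where the prediction can fail.

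**Planting and Balanced Hypergraphs.** The planting trick is due to Achlioptas and Coja-Oghlan (2008). Our Lemma 1 adapts the posterior-resampling proof of the spread lemma by Mossel et al. (2022). Matushkin (2016) shows that strictly balanced $n$-uniform hypergraphs exist at every rational density at least $1/(n-1)$, and otherwise only at the densities $j/((n-1)j+1)$. These values reappear in Theorem 1(d). His construction uses a cycle of overlapping edges, as does our Lemma 3, where we must also count the balanced sets.

## 4 Characterizing the Exact Limits of Monotonic Factorization

Call a sequence $(x_1,u_1),\dots,(x_t,u_t)$ in $S\times A$ *consistent* if $x_i=x_j$ implies $u_i=u_j$. In terms of Stirling numbers of the second kind, the number of such sequences is

$$
a_t=\sum_{j=1}^{m}\left\{{t\atop j}\right\}\frac{m!}{(m-j)!}\,k^j .
$$

**Theorem 1.**

**(a)** *There is an absolute constant $c>0$ such that, for all $n,m,k\ge2$ and $x\ge0$,*

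$$
c(\tau-\mu)\le \mathbb EM-\mu\le\tau-\mu,\qquad \mathbb P(M\ge\tau+x)\le(\mu/\tau)^x .
$$

*Consequently, with absolute implied constants,*

$$
\mathbb EM=\Big(\frac mk\Big)^n+\Theta\!\left(\frac{nm\log k}{\log\big(1+\sqrt{(k/m)^n\,nm\log k}\,\big)}\right).
$$

**(b)** *Along any sequence of parameters with $m^{n-1}\ge k\to\infty$, or with $m\ge k$ and $n\to\infty$,*

$$
\mathbb E|M-\tau|=o(\tau-\mu).
$$

**(c)** *If $m<k$ are fixed and $n\to\infty$, then $\mathbb E|M-t_*|\to0$, where $t_*=\max\{t\ge1:a_t>k^t\}$.*

**(d)** *If $n$ and the integer $j\ge1$ are fixed, $kd^{\,j}\to\infty$ and $kd^{\,j+1}\to0$, then*

$$
\mathbb EM\sim\frac{nj}{(n-1)j+1}\,m .
$$

**Proof Sketch.** The full argument is in the Appendix.

***Step 1**: Reduce to local policies.* The variable $M$ is the maximum of $e^L$ dependent binomial variables of mean $\mu$. An exponential moment gives the upper bound $\tau$.

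***Step 2**: Plant and resample.* We overwrite almost $\Delta$ values of $F$ with those of a random policy, and draw a second policy from the posterior. The second policy has the same expected score as the first, yet it uses few of the overwritten values. It therefore scores well on the original instance.

***Step 3**: Treat the sparsest instances directly.* Counting small configurations gives (c) and (d). Combining all regimes gives the lower bound in (a).

The following consequences describe the whole range of (1).

**Corollary 1.** *If $m^{n-1}\ge k$ and $\max(m,k)\to\infty$, then $\mathbb EM\sim\tau$, uniformly in $n$. If $m,k$ are fixed and $n\to\infty$, then*

$$
\mathbb EM=\begin{cases}
(m/k)^n+(1+o(1))\sqrt{2(m/k)^n\,nm\log k}, & m>k,\\[2pt]
(1+o(1))\,nm\log m/\log n, & m=k,\\[2pt]
t_*+o(1), & m<k.
\end{cases}
$$

*Hence, for the best factorization and all large $n$, inequality (1) holds if $\delta>1/\min(m,k)$ and fails if $\delta<1/\min(m,k)$.*

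For example, take two local states and three actions. Then $a_t=9\cdot2^t-12$ and $t_*=5$. With probability tending to one, the best factorization recovers exactly five of the $2^n$ states.

In that example $\tau\to5.41\ldots$, so the first-moment bound is not exact. Likewise, for $n=2$ and $k=m^3$, part (d) gives $\mathbb EM\sim m$, whereas $\tau\sim6m/5$. Thus neither $m\ge k$ nor $m^{n-1}\ge k$ can simply be dropped from (b).

Theorem 1 also implies (1) at every finite size. Under the hypothesis of (1), inequality (4) below gives $\mathbb EM/N\le(1+\log2)/(k\log k)<(e+1)/k$.

## 5 Method

### Reduction to Local Policies

A *cell* is a pair $(i,x)$ of an agent and a local state. A joint state $\mathbf s$ *covers* the $n$ cells $(i,s_i)$. A *policy* $\pi$ assigns an action $\pi_i(x)$ to every cell, so there are $e^L$ policies. Write $\pi(\mathbf s)=(\pi_i(s_i))_{i\le n}$. For $g:S^n\to A^n$, the set of states *matched* by $\pi$ is

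$$
X_\pi(g)=\{\mathbf s:g(\mathbf s)=\pi(\mathbf s)\}.
$$

**Proposition 1.** *We have $M=\max_\pi|X_\pi(F)|$. In particular, $M\ge m$.*

*Proof.* Given a monotonic factorization, let $\pi_i(x)$ maximize $Q_i(x,\cdot)$. Then $\pi(\mathbf s)$ maximizes $Q_{mono}(\mathbf s,\cdot)$, so $S_{mono}\subseteq X_\pi(F)$. Conversely, the factorization $\sum_i\mathbf 1\{u_i=\pi_i(s_i)\}$ has $S_{mono}=X_\pi(F)$. Finally, the $m$ states $(x,\dots,x)$ cover disjoint sets of cells, so one policy matches them all. ∎

Monotonicity was used only to ensure that local greedy actions are jointly greedy. Theorem 1 therefore also holds for the larger class of all factorizations with this property.

### Planting and Resampling

Let $T\subseteq S^n$ be a random set and let $\pi,\sigma$ be uniform policies, with $F,T,\pi,\sigma$ independent. Define $G=\pi$ on $T$ and $G=F$ elsewhere. Given $\pi$, the law of $G$ has density

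$$
\Lambda_\pi(g)=\sum_U\mathbb P(T=U)\,K^{|U|}\,\mathbf 1\{U\subseteq X_\pi(g)\}
$$

with respect to the law of $F$. Using fresh randomness, draw $\pi'$ from the conditional law of $\pi$ given $G$. Let $O(\pi,\sigma)=\{\mathbf s:\pi(\mathbf s)=\sigma(\mathbf s)\}$.

**Lemma 1.** (i) *We have $\mathbb EM\ge\mu+(1-1/K)\,\mathbb E|T|-\mathbb E|T\cap O(\pi,\pi')|$.*

(ii) *For every set $\mathcal E$ of quadruples,*

$$
\mathbb P\big((F,T,\pi,\pi')\in\mathcal E\big)\le2\Big(\mathbb E\big[\Lambda_\sigma(G)\,\mathbf 1\{(F,T,\pi,\sigma)\in\mathcal E\}\big]\Big)^{1/2}.
$$

### Choosing the Planted Set

When $\tau$ is large, we plant the states independently.

**Lemma 2.** *If $K\to\infty$ and $\tau/(m\log n)\to\infty$, then $\mathbb EM\ge\mu+(1-o(1))\Delta$.*

When $\tau$ is small, a few cells could support too many independently planted states. We prevent this by planting a balanced set. Call $T\subseteq S^n$ *$\gamma$-balanced* if every $U\subseteq T$ covers at least $\gamma|U|$ cells.

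**Lemma 3.** *Let $r$ be an integer with $nm/(n-1)\le r<N$. Put $\gamma=nm/r$ and $D=nm+r\log(8en)$. For some integer $t$ with $r-D/\log(N/r)\le t\le r$, there are at least $e^{-D}\binom Nt$ $\gamma$-balanced sets of size $t$.*

**Lemma 4.** *Suppose that $m,k\to\infty$, that $\tau=O(m\log n)$, and that $\tau\ge(1+\eta)nm/(n-1)$ for a fixed $\eta>0$. Then $\mathbb EM\ge(1-o(1))\tau$.*

At the lowest densities, a greedy construction replaces planting.

**Lemma 5.** *If $n,j$ are fixed, $k\to\infty$ and $kd^{\,j}\to\infty$, then $\mathbb EM\ge(1-o(1))\,njm/((n-1)j+1)$.*

## 6 Conclusions

We have determined, up to absolute constants, how many random optimal joint actions a monotonic factorization can recover. We have also found the leading term throughout the range of Li et al. Three refinements remain open:

- The constant $c$ in Theorem 1(a) is not explicit.
- For fixed $n,k$ and $m\to\infty$, we have $\mathbb EM\sim\mu$, but we determine only the order of $\mathbb EM-\mu$.
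- In the windows $kd^{\,j}=\Theta(1)$ between the steps of part (d), which lie outside the range of (1), we do not determine the leading constant.

# Appendix

## Organization of the Appendix

Section A.1 proves the upper bound and collects estimates on $\tau$. Section A.2 proves Lemmas 1–5. Section A.3 completes the proofs of Theorem 1 and Corollary 1. In asymptotic arguments, inequalities are asserted for all sufficiently late terms of the parameter sequence.

## A.1 The Upper Bound and Estimates on $\tau$

We have $L=\int_\mu^\tau\log(x/\mu)\,dx$, and the integrand is concave and increases from $0$ to $\beta$. Hence

$$
L=\beta\tau-\Delta,\qquad \beta\Delta/2\le L\le\beta\Delta.\tag{2}
$$

Each $|X_\pi(F)|$ is binomial with mean $\mu$. Summing over policies gives

$$
\mathbb Ee^{\beta M}\le e^{L+\mu(e^\beta-1)}=e^{\beta\tau}.
$$

Jensen's inequality yields $\mathbb EM\le\tau$, and Markov's inequality yields $\mathbb P(M\ge\tau+x)\le e^{-\beta x}$. These are the upper bounds in (a).

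Next, $L/\mu=\int_0^\beta ye^y\,dy$. Comparing derivatives shows that $(e^{\beta/2}-1)^2\le L/\mu\le(e^\beta-1)^2$. So $\beta$ lies between $\log(1+\sqrt{L/\mu})$ and twice that number. By (2),

$$
\frac{L}{2\log(1+\sqrt{L/\mu})}\le\Delta\le\frac{2L}{\log(1+\sqrt{L/\mu})}.\tag{3}
$$

The function $\lambda\mapsto\lambda\tau-\mu(e^\lambda-1)$ has maximum $L$. Thus $\tau\le(L+\mu e^\lambda)/\lambda$ for every $\lambda>0$. The choice $\lambda=(n-1)\log k$ gives

$$
\tau\le\frac{nm}{n-1}+\frac{N}{(n-1)k\log k}.\tag{4}
$$

If $m<k$, the choice $\lambda=n\log(k/m)$ gives

$$
\tau\le\frac{m\log k+1}{\log(k/m)}.\tag{5}
$$

Finally, put $V=\Delta^2/\tau$, and note that $\Delta/\tau=1-e^{-\beta}\ge\min(1,\beta)/2$. Treating $\beta\ge1$ and $\beta\le1$ separately and using (2), we obtain

$$
\Delta\ge V\ge\tfrac14\min(L,\tau).\tag{6}
$$

## A.2 Proof of Lemmas

### Proof of Lemma 1

(i) The pairs $(\pi',G)$ and $(\pi,G)$ have the same law. Therefore

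$$
\mathbb E|X_{\pi'}(G)|=\mathbb E|X_\pi(G)|=\mu+(1-1/K)\,\mathbb E|T|.
$$

A state of $X_{\pi'}(G)$ belongs to $X_{\pi'}(F)$ if it is outside $T$, and to $O(\pi,\pi')$ if it is in $T$. Since $M\ge|X_{\pi'}(F)|$, the claim follows.

(ii) Let $Z(g)$ be the average of $\Lambda_\sigma(g)$ over all policies $\sigma$. It is the density of $G$ with respect to $F$. So for every $\zeta>0$,

$$
\mathbb P(Z(G)<\zeta)=\mathbb E\big[Z(F)\mathbf 1\{Z(F)<\zeta\}\big]\le\zeta.
$$

Given $(F,T,\pi)$, the law of $\pi'$ has density $\sigma\mapsto\Lambda_\sigma(G)/Z(G)$ with respect to the uniform law. The probability in question is therefore at most

$$
\zeta+\zeta^{-1}\,\mathbb E\big[\Lambda_\sigma(G)\mathbf 1\{(F,T,\pi,\sigma)\in\mathcal E\}\big].
$$

Optimizing over $\zeta$ completes the proof. ∎

### Proof of Lemma 2

Since $K\to\infty$, we have $L/(m\log n)=n\log k/\log n\to\infty$. By (6), $m\log n$ is both $o(L)$ and $o(V)$. Also, (4) gives $\tau\le2m+o(N)$. As $m=o(\tau)$, it follows that $\tau=o(N)$.

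Fix $\varepsilon\in(0,1/4)$. Put $r=(1-\varepsilon)\Delta$ and $\rho=r/N=o(1)$. Let $T$ contain each state independently with probability $\rho$. Then

$$
\Lambda_\sigma(G)=\prod_{\mathbf s}\big(1-\rho+\rho K\,\mathbf 1\{G(\mathbf s)=\sigma(\mathbf s)\}\big).\tag{7}
$$

Write $p=1/K$. Each state lies in $X_\pi(G)$ independently with probability $p_1=p+\rho(1-p)$, and $Np_1\le\mu+r\le\tau$.

***Step 1**: Control all large boxes.* A *box* is a set $B=B_1\times\dots\times B_n\subseteq S^n$, and its density is $q(B)=|B|/N$. Every $O(\pi,\sigma)$ is a box. Let $\mathcal B$ be the family of boxes of density at least $\varepsilon$.

Since $q(B)\le\exp(-\sum_i(1-|B_i|/m))$, a box in $\mathcal B$ omits at most $w=m\log(1/\varepsilon)$ cells. Hence

$$
|\mathcal B|\le\sum_{i\le w}\binom{nm}{i}\le n^w(1+1/n)^{nm}\le n^we^m .
$$

Thus $\log|\mathcal B|$ is $o(L)$ and $o(V)$.

For $0<\eta\le1$, Bernstein's inequality shows that a binomial variable of mean at most $\tau$ exceeds its mean by $\eta\Delta$ with probability at most

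$$
\exp\Big(-\frac{\eta^2\Delta^2}{2\tau+2\eta\Delta/3}\Big)\le e^{-\eta^2V/3}.
$$

By a union bound, the following event $\mathcal G$ has probability $1-o(1)$: for every $B\in\mathcal B$,

$$
|B\cap X_\pi(G)|\le p_1|B|+\varepsilon^2\Delta/8\qquad\text{and}\qquad|B\cap T|\le\rho|B|+\varepsilon\Delta .
$$

***Step 2**: Bound the likelihood on the overlap.* Let

$$
\kappa=p_1\log\frac{p_1}{p}+(1-p_1)\log\frac{1-p_1}{1-p}=\int_p^{p_1}\frac{p_1-x}{x(1-x)}\,dx .
$$

Using $1-x\ge1-p_1$, the convexity of $\phi$, and $p_1=o(1)$, we get

$$
N\kappa\le\frac{\phi(Np_1)}{1-p_1}\le\frac{(1-\varepsilon)L}{1-p_1}\le(1-\varepsilon/2)L.
$$

Each factor in (7) equals $p_1/p$ or $(1-p_1)/(1-p)$. The logarithm of the ratio of these two values is

$$
\beta_1=\log\Big(1+\frac{r}{(1-\rho)\mu}\Big)\le\beta,
$$

because $\rho\le\varepsilon$. Suppose that $\mathcal G$ holds and $O(\pi,\sigma)=B\in\mathcal B$. By (2), the product of the factors over $B$ has logarithm at most

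$$
|B|\kappa+\beta_1\varepsilon^2\Delta/8\le q(B)(1-\varepsilon/2)L+\varepsilon^2L/4 .
$$

***Step 3**: Show that the resampled overlap is small.* Given $\pi$ and $\sigma$, the factors outside $O(\pi,\sigma)$ are independent, each with mean $1-\rho+\rho(1-\rho)\le1$. For $B\in\mathcal B$, since every $|B_i|\ge mq(B)$,

$$
\mathbb P(O(\pi,\sigma)=B)\le k^{-\sum_i|B_i|}\le e^{-q(B)L}.
$$

We bound the factors over $B$ by Step 2, drop the indicator of $\mathcal G$, and average the remaining factors. This gives

$$
\mathbb E\big[\Lambda_\sigma(G)\mathbf 1\{\mathcal G,\ O(\pi,\sigma)\in\mathcal B\}\big]\le\sum_{B\in\mathcal B}e^{-\varepsilon q(B)L/2+\varepsilon^2L/4}\le|\mathcal B|\,e^{-\varepsilon^2L/4}\to0 .
$$

By Lemma 1(ii), with probability $1-o(1)$ the event $\mathcal G$ holds and $O(\pi,\pi')$ has density less than $\varepsilon$.

Adding one cell at most doubles a nonempty box. So a box of density less than $\varepsilon$ lies in one of density between $\varepsilon$ and $2\varepsilon$. Therefore $|T\cap O(\pi,\pi')|\le3\varepsilon\Delta$ with probability $1-o(1)$.

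Since $\mathbb E|T|^2\le r^2+r=O(\Delta^2)$, Cauchy–Schwarz shows that the exceptional event contributes $o(\Delta)$ to the expectation. Lemma 1(i) now gives $\mathbb EM\ge\mu+(1-4\varepsilon-o(1))\Delta$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 3

***Step 1**: Construct many sequences.* Index the agents by $\mathbb Z_n$. A *labeling* is a map $\psi:\mathbb Z_{nm}\to S$ that is bijective on each residue class modulo $n$. It identifies the position $v$ with the cell $(v\bmod n,\psi(v))$. There are $(m!)^n$ labelings.

Put $v_j=\lfloor j\gamma\rfloor$ for $0\le j\le r$. For each labeling, consider all sequences of states $\mathbf s^0,\dots,\mathbf s^{r-1}$, with repetitions allowed, such that

$$
s^j_{\,v\bmod n}=\psi(v)\qquad\text{whenever }v_j\le v\le v_{j+1}.
$$

Since $\gamma\le n-1$, we have $v_{j+1}-v_j\le n-1$. The conditions on one state therefore concern distinct agents. In total, $nm+r$ coordinates are prescribed.

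Every position is used, so the sequence determines the labeling. The number of sequences is thus

$$
(m!)^n\,m^{nr-nm-r}\ge e^{-nm}(N/m)^r .
$$

***Step 2**: Check balance.* Let $T$ be the set of states in such a sequence, and let $U\subseteq T$. Choose one index $j$ for each state of $U$. The corresponding intervals $[j\gamma,(j+1)\gamma)\subseteq[0,nm)$ are disjoint and have total length $\gamma|U|$. So they meet at least $\gamma|U|$ of the unit intervals $[v,v+1)$.

If the $j$th interval meets $[v,v+1)$, then $v_j\le v\le v_{j+1}$, so $\mathbf s^j$ covers the cell at position $v$. Hence $T$ is $\gamma$-balanced.

***Step 3**: Count the sequences giving one set.* Let $h=\lceil1/\gamma\rceil$, and define the *type* of $j\in\{0,\dots,r-1\}$ to be $(v_j\bmod n,\ j\bmod h)$. The number of types is at most $nh\le n+r/m\le nr/m$.

Suppose $j$ and $j'$ have the same type, with first component $i$, and $s^j_i=s^{j'}_i$. Then $\psi(v_j)=\psi(v_{j'})$, so $v_j=v_{j'}$. The indices with a given value of $v_j$ are consecutive and number at most $h$. Hence $j=j'$.

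Now take $i=v_{j+1}\bmod n$. By construction, $s^{j+1}_i=s^j_i$. By the previous paragraph, $\mathbf s^{j+1}$ is the only term of its type with this $i$th coordinate. The sequence can therefore be reconstructed from $\mathbf s^0$ and the unordered collection of pairs (state, type).

Given $T$, there are at most $2^r$ choices of multiplicities, $(nr/m)^r$ assignments of types, and $r$ choices of $\mathbf s^0$. There are also at most $r$ possible sizes of $T$. So for some $t\le r$, the number of balanced sets of size $t$ is at least

$$
\frac{e^{-nm}(N/m)^r}{r^2\,2^r\,(nr/m)^r}\ge e^{-D}\Big(\frac{eN}{r}\Big)^r\ge e^{-D}\Big(\frac Nr\Big)^{r-t}\binom Nt .
$$

Here we used $r^2\le4^r$ and $\binom Nt\le N^t/t!\le e^r(N/r)^t$. The number of these sets is at most $\binom Nt$, so $(N/r)^{r-t}\le e^D$. Both claims follow. ∎

### Proof of Lemma 4

By (2), $\beta\ge L/\tau\to\infty$. Hence $\mu=o(\tau)$ and $\beta\tau\sim L$. Fix $\varepsilon>0$ small enough that $r=\lfloor(1-\varepsilon)\tau\rfloor\ge nm/(n-1)$.

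Because $r=O(m\log n)$ and $m\to\infty$, we have $\log(N/r)/n\to\infty$. Lemma 3 therefore applies, with

$$
D=O(nm+m\log^2n)=O(nm)=o(L),\qquad t=r-o(m)=(1-o(1))r .
$$

Let $T$ be uniform among the $\gamma$-balanced sets of size $t$, and let $T'$ be an independent copy. For every $U$, we have $\mathbb P(U\subseteq T')\le e^D(t/N)^{|U|}$.

Condition on $\pi,\sigma,T$, and put $W=T\cap O(\pi,\sigma)$. For a fixed $T'$, the inclusion $T'\subseteq X_\sigma(G)$ has probability $K^{-|T'\setminus T|}$ if $T'\cap T\subseteq W$, and probability zero otherwise. Therefore

$$
\begin{aligned}
\mathbb E[\Lambda_\sigma(G)\mid\pi,\sigma,T]&\le\mathbb E_{T'}K^{|T'\cap W|}=\sum_{U\subseteq W}(K-1)^{|U|}\,\mathbb P(U\subseteq T')\\
&\le e^D(1+t/\mu)^{|W|}\le e^{D+\beta|W|}.
\end{aligned}
$$

The last step uses $\mu+t\le\tau$.

Let $a$ be the number of cells on which $\pi$ and $\sigma$ agree. Every cell covered by $W$ is such a cell, so balance gives $|W|\le a/\gamma$. In particular, $|W|\ge\varepsilon r$ forces $a\ge\varepsilon nm$. Moreover,

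$$
\beta/\gamma=(\beta r/L)\log k\le(1-\varepsilon/2)\log k .
$$

It follows that

$$
\mathbb E\big[\Lambda_\sigma(G)\mathbf 1\{|W|\ge\varepsilon r\}\big]\le e^D\sum_{a\ge\varepsilon nm}\binom{nm}{a}k^{-a}k^{(1-\varepsilon/2)a}\le e^D\,2^{nm}e^{-\varepsilon^2L/2}\to0 .
$$

Since $|T|\le r$, Lemma 1(ii) gives $\mathbb E|T\cap O(\pi,\pi')|\le(\varepsilon+o(1))r$. Lemma 1(i) then gives $\mathbb EM\ge(1-2\varepsilon-o(1))\tau$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 5

The hypotheses force $m\to\infty$, since $kd^{\,j}\le m^{(n-1)j}$. Fix $\varepsilon\in(0,1)$, and put $w=(n-1)j+1$ and $R=\lfloor(1-\varepsilon)m/w\rfloor$. We run $nR$ rounds, in which each agent is the *center* $R$ times. A round with center $i$ proceeds as follows.

1. Choose an unused cell $(i,x)$ and mark it used.
2. For each other agent, choose $j$ disjoint sets of $\lfloor\varepsilon m/j\rfloor$ unused cells. For each $h\le j$, combine $(i,x)$ with the $h$th set of every other agent. This gives $j$ disjoint boxes, each with $b=\lfloor\varepsilon m/j\rfloor^{n-1}$ states.
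3. Reveal the coordinate $F_i$ on these boxes. If some action occurs in all $j$ boxes, select one state with that action from each box, and mark the cells of these states used.

Each agent uses at most $R+(n-1)jR\le(1-\varepsilon)m$ cells, so enough unused cells always remain. Selected states share only center cells, where their required actions agree. One policy therefore matches them all.

A value $F_i(\mathbf s)$ can be revealed only in the round centered at $(i,s_i)$. Given the past, the values revealed in a round are thus independent and uniform. The number $Y$ of actions occurring in all $j$ boxes has mean

$$
k\big(1-(1-1/k)^b\big)^j\ge2^{-j}k\min(1,b/k)^j\to\infty .
$$

Since $(1-2/k)^b\le(1-1/k)^{2b}$, the indicators for two different actions are negatively correlated. Hence $\operatorname{Var}Y\le\mathbb EY$, and a round fails with probability at most $1/\mathbb EY=o(1)$. So $\mathbb EM\ge(1-o(1))njR$. Let $\varepsilon\to0$. ∎

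## A.3 Proof of Theorem 1 and Corollary 1

### Part (b)

The tail bound and (2) give $\mathbb E(M-\tau)_+\le1/\beta\le\Delta/L=o(\Delta)$. It therefore suffices to prove $\mathbb EM\ge\tau-o(\Delta)$, and we may pass to subsequences. Under either hypothesis, $K\to\infty$ and $d\ge1$. By Lemma 2, we may assume that $\tau=O(m\log n)$.

Suppose $k$ is bounded. Then $m\ge k$ and $n\to\infty$, so $\mu\ge m/k$ and $\beta=O(\log\log n)$. This contradicts $nm\log k=L\le\beta\tau$. We may therefore assume $k\to\infty$.

Now $\beta\ge L/\tau\to\infty$, so $\Delta\sim\tau$. It remains to prove $\mathbb EM\ge(1-o(1))\tau$. Along a further subsequence, one of three cases holds.

- **$m$ is bounded.** Then (5) gives $\tau\le(1+o(1))m$, and $M\ge m$.
- **$\tau\le(1+o(1))nm/(n-1)$.** If $n\to\infty$, use $M\ge m$. If $n$ is constant, Lemma 5 applies to every $j$ because $d\ge1$, and we let $j\to\infty$.
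- **$m\to\infty$ and $\tau\ge(1+\eta)nm/(n-1)$ for a fixed $\eta>0$.** Then Lemma 4 applies. ∎

### Part (a)

By Section A.1, only the lower bound remains. The closed form then follows from (3).

Fix the policies of agents $2,\dots,n$ and two actions of agent 1. At each local state, let agent 1 take whichever of these actions matches more states. The identity $\max(y,y')=(y+y'+|y-y'|)/2$ gives

$$
\mathbb EM-\mu\ge\frac m2\,\mathbb E\Big|\sum_{i=1}^{m^{n-1}}\xi_i\Big|>0.\tag{8}
$$

Here the $\xi_i$ are independent, equal to $1$ and to $-1$ with probability $1/K$ each, and zero otherwise.

Suppose that $(\mathbb EM-\mu)/\Delta\to0$ along some sequence of parameters. After passing to a subsequence, we are in one of the following cases.

- **All three parameters are constant.** This contradicts (8).
- **$n,k$ are constant and $m\to\infty$.** By (8) and the central limit theorem, $\mathbb EM-\mu=\Omega(m^{(n+1)/2})$. By (3), $\Delta=O(\sqrt{\mu L})=O(m^{(n+1)/2})$.
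- **A hypothesis of (b) holds.** Then the ratio tends to one.
- **$m<k$ are constant, or $k\to\infty$ with $k>m^{n-1}$.** Then $\tau=O(m)$, by (5) or (4) respectively. Also $\mu<1$, so $\mathbb EM-\mu\ge m-1\ge m/2$.

Every case is contradictory, so the ratio has a positive infimum. ∎

### Part (c)

We have $a_1=mk>k$ and $a_t\le k^mm^t$. So $t_*$ is well defined and $\sum_ta_t/k^t<\infty$. Also $a_t\equiv mk\not\equiv0\pmod{k^2}$, because $m<k$. Hence $a_t\ne k^t$ for $t\ge2$, and so $a_t<k^t$ for every $t>t_*$.

***Step 1**: Upper bound.* View a list of $t$ pairs $(\mathbf s,\mathbf u)$ as a $t\times n$ array over $S\times A$. If its states are distinct, it agrees with $F$ with probability $K^{-t}$. It agrees with some policy exactly when all its columns are consistent. Therefore $\mathbb P(M\ge t)\le(a_t/k^t)^n$. By dominated convergence,

$$
\mathbb E(M-t_*)_+\le\sum_{t>t_*}(a_t/k^t)^n\to0 .
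$$

***Step 2**: Construct a well-spread array.* Let $t=t_*$, and define $\varepsilon>0$ by $\log a_t=t(\log k+2\varepsilon)$. Draw an array whose $n$ columns are independent uniform consistent sequences.

The entries of a column are exchangeable. Let $H_j$ be the entropy of any $j$ of them. Conditioning reduces entropy, so $H_{j+1}-H_j$ is non-increasing. This gives the inequality of Han (1978):

$$
H_j\ge jH_t/t=j(\log k+2\varepsilon).
$$

Call an array *typical* if:

- its $t$ joint states are distinct; and
- for every nonempty set $J$ of rows, its restriction to $J$ has probability at most $(Ke^{\varepsilon n})^{-|J|}$ under the law just defined.

Two given entries of a column have different local states with a fixed positive probability. So the first condition holds with probability $1-o(1)$. The second does too, by the law of large numbers applied to the log-probabilities of the restricted columns.

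Let $\mathcal R$ be the set of rows of an array conditioned to be typical. For any set $U$ of $j\ge1$ rows, summing over their possible positions gives

$$
\mathbb P(U\subseteq\mathcal R)\le2t^j(Ke^{\varepsilon n})^{-j}.
$$

***Step 3**: Second moment.* Take $\mathcal R$ independent of $F$, and let

$$
Y=K^t\,\mathbb P\big(F(\mathbf s)=\mathbf u\text{ for all }(\mathbf s,\mathbf u)\in\mathcal R\ \big|\ F\big).
$$

Then $\mathbb EY=1$, and $Y>0$ implies $M\ge t$. Let $\mathcal R'$ be an independent copy of $\mathcal R$. Given both, their union agrees with $F$ with probability either zero or $K^{-|\mathcal R\cup\mathcal R'|}$. Thus

$$
\mathbb EY^2\le\mathbb EK^{|\mathcal R\cap\mathcal R'|}\le1+\sum_{j=1}^t\binom tj2t^je^{-\varepsilon nj}\to1 .
$$

So $\mathbb P(M\ge t_*)\ge1/\mathbb EY^2\to1$. Together with Step 1, this proves (c). ∎

### Part (d)

The hypotheses give $d\to0$, and hence $k\to\infty$. Lemma 5 provides the lower bound.

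For the upper bound, call a set of states *matchable* if it lies in some $X_\pi(F)$. For fixed $\ell$, there are $O(m^v)$ sets of $\ell$ states that cover exactly $v$ cells. Each is matchable with probability $k^{v-n\ell}$. So for $z\in\{0,1\}$, the expected number of matchable $\ell$-sets covering at most $(n-1)\ell+z$ cells is

$$
O\big((mk)^{(n-1)\ell+z}k^{-n\ell}\big)=O\big((mk)^zd^{\,\ell}\big).\tag{9}
$$

Join two states when they share a cell. Split a largest matchable set into connected components, which fall into three classes.

- **Components with more than $j$ states.** Each of their states lies in a connected matchable $(j+1)$-set, and such a set covers at most $(n-1)(j+1)+1$ cells. By (9), these components contain $O(mkd^{\,j+1})=o(m)$ states in expectation.
- **Components with $\ell\le j$ states that cover at most $(n-1)\ell$ cells.** By (9), these contain $o(1)$ states in expectation.
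- **All other components.** Each covers at least $n-1+1/j$ cells per state. Distinct components cover disjoint sets of cells, so together they contain at most $nm/(n-1+1/j)$ states.

Adding the three contributions proves (d). ∎

### Proof of Corollary 1

For the first claim, pass to a subsequence. Either (b) applies, or $n,k$ are constant and $m\to\infty$. In the latter case, (3) gives $\tau\sim\mu$, and $\mu\le\mathbb EM\le\tau$.

Now fix $m,k$ and let $n\to\infty$. If $m>k$, then $L/\mu\to0$, so $\Delta=o(\mu)$ by (3). Taylor expansion of $\phi$ then gives $L\sim\Delta^2/(2\mu)$. If $m=k$, then $\mu=1$, and $\tau\sim L/\log L\sim nm\log m/\log n$. Part (b) gives the stated formulas in these two cases, and part (c) covers $m<k$.

In all three cases, $(\mathbb EM/m^n)^{1/n}\to1/\min(m,k)$. This proves the last claim. ∎
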